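# A SHORT PROOF OF THE SUBLINEAR CONVERGENCE OF THE BLOCK COORDINATE GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Tetruashvili proved that the cyclic block coordinate gradient projection method converges at an $O(1/k)$ rate on smooth convex problems, using one argument for unconstrained problems and another for constrained ones. We derive both theorems, with constants at least as good, from a single telescoping sum. The idea is to replay a cycle of the method from an arbitrary feasible point. The proof needs no sufficient decrease estimate, no bound on the optimality gap in terms of the step, and no quadratic recursion. The same idea also yields the linear rate under strong convexity and applies to alternating minimization with any number of blocks.

**Key words.** cyclic block descent, gradient projection, alternating minimization, efficiency estimates

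**AMS subject classifications.** 90C25, 65K05

## 1. Introduction

The block coordinate gradient projection (BCGP) method minimizes a smooth function over a product of convex sets by visiting the blocks of variables in turn and taking one projected gradient step in each. In [12] Nesterov obtained global efficiency estimates when the blocks are drawn at random. For the cyclic order, Beck and Tetruashvili established in [2] an $O(1/k)$ rate under general convexity assumptions. Their result has two forms with separate proofs: Theorem 3.6 for unconstrained problems and Theorem 6.3 for constrained ones.

Hong, Wang, Razaviyayn, and Luo gave in [4] a simpler and more general proof, which is the simplest earlier one known to us. It has three steps: bound the decrease during a cycle from below in terms of the length of the step, bound the optimality gap from above in terms of the same length, and solve the resulting quadratic recursion. Shefi and Teboulle treated nonsmooth separable terms in [15], and a textbook account is given in [1, Chapter 11]. Sun and Hong [16] and Li et al. [7] sharpened the constants within the three-step scheme, which is also the scheme of the recent analyses of inexact methods in [8, 9]. Kamri et al. studied the worst case by semidefinite programming in [6].

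The purpose of this paper is to replace that scheme by a direct proof that
$$f(\mathbf x_{k+1})\le f(\mathbf y)+\frac K2\|\mathbf y-\mathbf x_k\|^2\quad\text{for every feasible }\mathbf y, \tag{1.1}$$
with an explicit constant $K$. We start at $\mathbf y$ and overwrite its blocks, one at a time, with those of $\mathbf x_{k+1}$. The method does exactly the same to $\mathbf x_k$. Hence the two paths are never more than $\|\mathbf y-\mathbf x_k\|$ apart, however long the steps are, and the steps never have to be estimated.

We have not found this argument in the literature, but several of its ingredients are known. The passage from (1.1) to a rate is due to Nesterov [13, Theorem 4] and was used for surrogate methods by Mairal [10, Proposition 2.2]. We carry it out with the induction familiar from the conditional gradient method [5]. Replacing one variable at a time is the classical Lindeberg, or hybrid, device. Our estimate for a single block is the standard one for a gradient step with an error (see, e.g., [3]). For quadratic functions, our error vectors are triangular expressions of the kind appearing in the Xu–Zikatanov identity [17], which Park [14] recently extended to composite quadratic problems. None of these results is invoked in the proofs.

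Section 2 describes the problem and the method. The whole proof of the main theorem is in section 3.1, and section 3.2 compares it with earlier proofs. Sections 4 and 5 contain by-products on which the main theorem does not depend. Vectors are written in boldface, semicolons denote vertical concatenation, and $\|\cdot\|$ is the Euclidean norm.

## 2. Problem formulation and basic setting

We work in the setting of [2]. The problem is
$$\min\{f(\mathbf x):\mathbf x\in X\},\qquad X=X_1\times\cdots\times X_p\subseteq\mathbb R^n, \tag{2.1}$$
where $\mathbf x=(\mathbf x(1);\ldots;\mathbf x(p))$ with $\mathbf x(i)\in\mathbb R^{n_i}$. The matrix $\mathbf U_i$ embeds $\mathbb R^{n_i}$ in $\mathbb R^n$ as the $i$th block, and $\nabla_if=\mathbf U_i^T\nabla f$. The assumptions are as follows.

- Each $X_i\subseteq\mathbb R^{n_i}$ is closed and convex.
- The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and for all $\mathbf a,\mathbf b\in\mathbb R^n$, all $i$, and all $\mathbf h\in\mathbb R^{n_i}$,
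$$\|\nabla f(\mathbf a)-\nabla f(\mathbf b)\|\le L\|\mathbf a-\mathbf b\|,\qquad \|\nabla_if(\mathbf a+\mathbf U_i\mathbf h)-\nabla_if(\mathbf a)\|\le L_i\|\mathbf h\|. \tag{2.2}$$
- The starting point $\mathbf x_0\in X$ has a compact level set $S=\{\mathbf x\in X:f(\mathbf x)\le f(\mathbf x_0)\}$.

We write $X^*$ for the optimal set, $f^*$ for the optimal value, and
$$R=R(\mathbf x_0)=\max\{\|\mathbf x-\mathbf x^*\|:\mathbf x\in S,\ \mathbf x^*\in X^*\}.$$

> **The BCGP method.**
>
> **Input:** $\mathbf x_0\in X$ and positive numbers $\bar L_i\ge L_i$, $i=1,\ldots,p$.
>
> **General step ($k=0,1,\ldots$):** For $i=1,\ldots,p$ compute
> $$\mathbf x_{k+1}(i)=P_{X_i}\Big(\mathbf x_k(i)-\frac1{\bar L_i}\nabla_if(\mathbf x_k^{i-1})\Big), \tag{2.3}$$
> where $P_{X_i}$ is the orthogonal projection onto $X_i$ and
> $$\mathbf x_k^i=(\mathbf x_{k+1}(1);\ldots;\mathbf x_{k+1}(i);\mathbf x_k(i+1);\ldots;\mathbf x_k(p)),\quad i=0,\ldots,p. \tag{2.4}$$

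For $X=\mathbb R^n$ this is the block coordinate gradient descent (BCGD) method of [2].

We need two elementary facts. The first is the descent lemma. Inserting (2.2) into the identity $f(\mathbf b)-f(\mathbf a)=\int_0^1\langle\nabla f(\mathbf a+s(\mathbf b-\mathbf a)),\mathbf b-\mathbf a\rangle\,ds$ gives
$$f(\mathbf b)\le f(\mathbf a)+\langle\nabla f(\mathbf a),\mathbf b-\mathbf a\rangle+\frac L2\|\mathbf b-\mathbf a\|^2, \tag{2.5}$$
$$f(\mathbf a+\mathbf U_i\mathbf h)\le f(\mathbf a)+\langle\nabla_if(\mathbf a),\mathbf h\rangle+\frac{\bar L_i}2\|\mathbf h\|^2. \tag{2.6}$$
The second is that $\langle\mathbf a-P_C(\mathbf a),\mathbf c-P_C(\mathbf a)\rangle\le0$ for every point $\mathbf c$ of a closed convex set $C$. Applied to (2.3), it reads
$$\big\langle\nabla_if(\mathbf x_k^{i-1})+\bar L_i(\mathbf x_{k+1}(i)-\mathbf x_k(i)),\ \mathbf x_{k+1}(i)-\mathbf y(i)\big\rangle\le0\quad\text{for all }\mathbf y\in X. \tag{2.7}$$

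## 3. Convergence analysis of the BCGP method

Let $\bar L_{\max}$ and $\bar L_{\min}$ be the largest and the smallest of the $\bar L_i$, and put
$$K=\Big(\sqrt{\bar L_{\max}}+L\sqrt{p/\bar L_{\min}}\Big)^2. \tag{3.1}$$
Since $(a+b)^2\ge4ab$, we have $K\ge4L$.

### 3.1. Sublinear rate of convergence

The proof rests on one lemma.

**LEMMA 3.1.** *For every $k\ge0$ and every $\mathbf y\in X$, the BCGP iterates satisfy*
$$f(\mathbf x_{k+1})\le f(\mathbf y)+\frac K2\|\mathbf y-\mathbf x_k\|^2. \tag{3.2}$$

*Proof.* Let $\mathbf u=\mathbf y-\mathbf x_k$. We pass from $\mathbf y^0=\mathbf y$ to $\mathbf y^p=\mathbf x_{k+1}$ through the points
$$\mathbf y^i=(\mathbf x_{k+1}(1);\ldots;\mathbf x_{k+1}(i);\mathbf y(i+1);\ldots;\mathbf y(p)).$$
By (2.4), $\|\mathbf y^i-\mathbf x_k^i\|\le\|\mathbf u\|$. For $i=1,\ldots,p$ put
$$\mathbf h_i=\mathbf x_{k+1}(i)-\mathbf y(i),\qquad \mathbf e_i=\nabla_if(\mathbf y^{i-1})-\nabla_if(\mathbf x_k^{i-1})-\bar L_i\mathbf u(i).$$
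Then $\mathbf y^i=\mathbf y^{i-1}+\mathbf U_i\mathbf h_i$, and (2.7) says that $\langle\nabla_if(\mathbf y^{i-1})-\mathbf e_i+\bar L_i\mathbf h_i,\mathbf h_i\rangle\le0$. Hence, by (2.6),
$$
\begin{aligned}
f(\mathbf y^i)-f(\mathbf y^{i-1})&\le\langle\nabla_if(\mathbf y^{i-1}),\mathbf h_i\rangle+\frac{\bar L_i}2\|\mathbf h_i\|^2\\
&\le\langle\mathbf e_i,\mathbf h_i\rangle-\frac{\bar L_i}2\|\mathbf h_i\|^2\le\frac{\|\mathbf e_i\|^2}{2\bar L_i}.
\end{aligned}\tag{3.3}
$$
By (2.2), $\|\mathbf e_i\|\le\bar L_i\|\mathbf u(i)\|+L\|\mathbf u\|$. Summing (3.3) and using the triangle inequality in $\mathbb R^p$, we get
$$f(\mathbf x_{k+1})-f(\mathbf y)\le\frac12\sum_{i=1}^p\Big(\sqrt{\bar L_{\max}}\,\|\mathbf u(i)\|+\frac{L\|\mathbf u\|}{\sqrt{\bar L_{\min}}}\Big)^2\le\frac K2\|\mathbf u\|^2.\qquad∎$$

The rate is obtained by placing $\mathbf y$ on the segment from $\mathbf x_k$ to an optimal point.

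**THEOREM 3.2 (sublinear rate).** *The BCGP iterates satisfy*
$$f(\mathbf x_k)-f^*\le\frac{2KR^2}{k+3},\qquad k=1,2,\ldots. \tag{3.4}$$
*If $X=\mathbb R^n$, then also*
$$f(\mathbf x_k)-f^*\le\frac{2KR^2}{k+16},\qquad k=0,1,\ldots. \tag{3.5}$$

*Proof.* Let $A_k=f(\mathbf x_k)-f^*$ and $\mathbf x^*\in X^*$. Taking $\mathbf y=\mathbf x_k$ in (3.2) shows that $A_k$ is nonincreasing, so $\|\mathbf x_k-\mathbf x^*\|\le R$. Taking $\mathbf y=(1-t)\mathbf x_k+t\mathbf x^*$ and using convexity gives
$$A_{k+1}\le(1-t)A_k+\frac{KR^2}2t^2,\qquad t\in[0,1]. \tag{3.6}$$
If $A_k\le2KR^2/m$ for some $m\ge2$, then the choice $t=2/m$ yields
$$A_{k+1}\le2KR^2\,\frac{m-1}{m^2}\le\frac{2KR^2}{m+1}.$$
It remains to start the induction. The choice $t=1$ gives $A_1\le2KR^2/4$, which proves (3.4). If $X=\mathbb R^n$, then $\nabla f(\mathbf x^*)=\mathbf 0$, so (2.5) and $K\ge4L$ give $A_0\le LR^2/2\le2KR^2/16$, which proves (3.5). ∎

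Both theorems of Beck and Tetruashvili now follow by comparing constants.

**COROLLARY 3.3 ([2, Theorems 3.6 and 6.3]).** *If $X=\mathbb R^n$, then*
$$f(\mathbf x_k)-f^*\le\frac{4\bar L_{\max}(1+pL^2/\bar L_{\min}^2)R^2}{k+8/p},\qquad k=0,1,\ldots. \tag{3.7}$$
*For general $X$, with $M=\max_{\mathbf x^*\in X^*}\|\nabla f(\mathbf x^*)\|$,*
$$f(\mathbf x_k)-f^*\le\frac{3p([\bar L_{\max}+2L]R+M)^2}{\bar L_{\min}\,k},\qquad k=1,2,\ldots. \tag{3.8}$$

*Proof.* Since $(a+b)^2\le2a^2+2b^2$,
$$K\le2\bar L_{\max}+2pL^2/\bar L_{\min}\le2\bar L_{\max}(1+pL^2/\bar L_{\min}^2). \tag{3.9}$$
As $16\ge8/p$, (3.5) implies (3.7). Next, $\sqrt{\bar L_{\max}}\le\bar L_{\max}\sqrt{p/\bar L_{\min}}$ gives $K\le p(\bar L_{\max}+L)^2/\bar L_{\min}$, so (3.4) implies (3.8). ∎

*Remark* 3.1. The vectors $\mathbf e_i$ arise from rewriting (2.3) as
$$\mathbf x_{k+1}(i)=P_{X_i}\Big(\mathbf y(i)-\frac1{\bar L_i}\big(\nabla_if(\mathbf y^{i-1})-\mathbf e_i\big)\Big).$$
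Thus an exact cycle started at $\mathbf x_k$ is also a cycle started at $\mathbf y$ with gradient errors $-\mathbf e_i$. Inequality (3.3) bounds the increase in $f$ that such an error can cause.

*Remark* 3.2. Lemma 3.1 does not use the convexity of $f$, and the order of the blocks may change from cycle to cycle. The projections may also be replaced by the proximal maps of $\psi_i/\bar L_i$, where the $\psi_i$ are closed proper convex functions. The right-hand side of (2.7) then becomes $\psi_i(\mathbf y(i))-\psi_i(\mathbf x_{k+1}(i))$, and the same lines prove (3.2) and (3.4) for the objective $f(\mathbf x)+\sum_i\psi_i(\mathbf x(i))$.

### 3.2. Comparison to earlier proofs

Table 3.1 lists what each proof has to establish. The column for [4] refers to Lemmas 3.1 and 3.2 and Theorem 3.1 of that paper, specialized to the BCGP method.

TABLE 3.1. *Ingredients of the proofs of the $O(1/k)$ rate.*

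| | [2, section 3] | [2, section 6] | [4] | Section 3.1 |
|---|---|---|---|---|
| Allows constraints | no | yes | yes | yes |
| Sufficient decrease estimate | yes | yes | yes | no |
| Quantity bounded in terms of the steps | $\Vert\nabla f(\mathbf x_k)\Vert$ | $A_{k+1}$ | $A_{k+1}$ | none |
| Points at which (2.7) is tested | not applicable | $\mathbf x_k$ and $\mathbf x^*$ | $\mathbf x_k$ and $\mathbf x^*$ | $\mathbf y$ |
| Recursion for $A_k$ | quadratic | implicit quadratic | implicit quadratic | linear |

The earlier proofs compare gradients at different points of the method's own path. The resulting error depends on the steps taken in the other blocks. It must therefore be controlled by a second estimate over the whole cycle, namely, sufficient decrease. Under constraints, eliminating the step between the two estimates leaves a recursion $A_{k+1}+\gamma A_{k+1}^2\le A_k$, which needs its own analysis.

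In Lemma 3.1 the gradients are compared at $\mathbf y^{i-1}$ and $\mathbf x_k^{i-1}$, and the steps cancel in the difference of these two points. The only unknown vector left in block $i$ is $\mathbf h_i$, and completing the square removes it. One sum therefore suffices, and the constraints require no additional argument.

## 4. Strongly convex functions and acceleration

The linear and accelerated rates in [2] also follow from (3.3). To retain their constants we use a standard fact [11, Theorem 2.1.5]: if $g:\mathbb R^d\to\mathbb R$ is convex and $\nabla g$ is Lipschitz with constant $\ell$, then $\|\nabla g(\mathbf a)-\nabla g(\mathbf b)\|^2\le\ell\langle\nabla g(\mathbf a)-\nabla g(\mathbf b),\mathbf a-\mathbf b\rangle$ for all $\mathbf a,\mathbf b$. Equivalently,
$$\Big\|\nabla g(\mathbf a)-\nabla g(\mathbf b)-\frac\ell2(\mathbf a-\mathbf b)\Big\|\le\frac\ell2\|\mathbf a-\mathbf b\|. \tag{4.1}$$
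From here on we keep the notation of the proof of Lemma 3.1.

**LEMMA 4.1.** *Inequality (3.2) holds with $K-L$ in place of $K$.*

*Proof.* Let $\mathbf g_i=\nabla_if(\mathbf y^{i-1})-\nabla_if(\mathbf x_k^{i-1})$, so that $\|\mathbf g_i\|\le L\|\mathbf u\|$. The $i$th block of $\mathbf y^{i-1}-\mathbf x_k^{i-1}$ is $\mathbf u(i)$, so (4.1) gives $\|\mathbf g_i-\frac L2\mathbf u(i)\|\le\frac L2\|\mathbf u\|$. Hence
$$-2\langle\mathbf g_i,\mathbf u(i)\rangle\le L\|\mathbf u\|\,\|\mathbf u(i)\|-L\|\mathbf u(i)\|^2.$$
Expanding $\|\mathbf e_i\|^2=\|\mathbf g_i-\bar L_i\mathbf u(i)\|^2$ and using $\sum_i\|\mathbf u(i)\|\le\sqrt p\,\|\mathbf u\|$, we obtain
$$\sum_{i=1}^p\frac{\|\mathbf e_i\|^2}{\bar L_i}\le\Big(\frac{pL^2}{\bar L_{\min}}+\bar L_{\max}+\sqrt p\,L-L\Big)\|\mathbf u\|^2\le(K-L)\|\mathbf u\|^2.$$
Summing (3.3) completes the proof. ∎

**THEOREM 4.2.** (a) *If $f$ is strongly convex on $\mathbb R^n$ with parameter $\sigma>0$, then*
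$$f(\mathbf x_k)-f^*\le(1-\sigma/K)^k(f(\mathbf x_0)-f^*),\qquad k=0,1,\ldots.$$
(b) *If $X=\mathbb R^n$, then $f(\mathbf x_{k+1})\le f(\mathbf x_k)-\frac1{2K}\|\nabla f(\mathbf x_k)\|^2$ for all $k\ge0$.*

*Proof.* (a) Note that $\sigma\le L\le K$. Apply Lemma 4.1 with $\mathbf y=(1-t)\mathbf x_k+t\mathbf x^*$ and $t=\sigma/K$. Strong convexity gives
$$A_{k+1}\le(1-t)A_k+\frac t2\big[(K-L)t-\sigma(1-t)\big]\|\mathbf x_k-\mathbf x^*\|^2,$$
and the bracket equals $(\sigma-L)t\le0$.

(b) Apply Lemma 4.1 with $\mathbf y=\mathbf x_k-\nabla f(\mathbf x_k)/K$, and bound $f(\mathbf y)$ by (2.5). ∎

By (3.9), part (a) contains [2, Theorem 3.9], and it also allows constraints; see [7] for related linear rates. Part (b) is the only property of a cycle used in [2, Theorem 4.2] to obtain an $O(1/k^2)$ rate from Nesterov's optimal scheme.

## 5. The alternating minimization method

In the alternating minimization method, (2.3) is replaced by exact minimization of $f$ over the $i$th block in $X_i$, with the other blocks fixed as in $\mathbf x_k^{i-1}$. Minimizers exist because $S$ is compact. The rate for $p>2$ was left open in [2]. An $O(1/k)$ bound was then proved in [4], with a constant that is at least quadratic in $p$ (see [16, section 3]). The points $\mathbf y^i$ give a short proof for this method as well.

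**LEMMA 5.1.** *For arbitrary $\mathbf x_k,\mathbf x_{k+1},\mathbf y\in\mathbb R^n$, with $\mathbf x_k^i$ defined by (2.4),*
$$f(\mathbf x_{k+1})\le f(\mathbf y)+\sum_{i=1}^p\langle\nabla_if(\mathbf x_k^i),\mathbf h_i\rangle+\frac{(p-1)L}2\|\mathbf u\|^2. \tag{5.1}$$

*Proof.* Linearize $f$ at $\mathbf x_k^i$. Bounding $f(\mathbf y^i)$ from above by (2.5) and $f(\mathbf y^{i-1})$ from below by convexity gives
$$f(\mathbf y^i)-f(\mathbf y^{i-1})\le\langle\nabla_if(\mathbf x_k^i),\mathbf h_i\rangle+\frac L2\|\mathbf y^i-\mathbf x_k^i\|^2.$$
The last norm is at most $\|\mathbf u\|$, and it is zero for $i=p$. Now sum over $i$. ∎

**THEOREM 5.2.** *For $k\ge1$, the alternating minimization iterates satisfy*
$$f(\mathbf x_k)-f^*\le\frac{2(p-1)LR^2}{k+3}, \tag{5.2}$$
*and the BCGP iterates satisfy*
$$f(\mathbf x_k)-f^*\le\frac{(\bar L_{\max}+2(p-1)L)R^2}{k+3}. \tag{5.3}$$

*Proof.* The proof of (3.4) applies to any feasible sequence that satisfies (3.2) with some nonnegative constant in place of $K$. Let $\mathbf y\in X$. For alternating minimization, optimality in block $i$ gives $\langle\nabla_if(\mathbf x_k^i),\mathbf h_i\rangle\le0$. By (5.1), inequality (3.2) then holds with constant $(p-1)L$, which proves (5.2).

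For the BCGP method, fix $i$ and put
$$\mathbf d=\mathbf x_{k+1}(i)-\mathbf x_k(i),\qquad \mathbf r=\bar L_i\mathbf d-\nabla_if(\mathbf x_k^i)+\nabla_if(\mathbf x_k^{i-1}).$$
Applying (4.1) within block $i$ with $\ell=\bar L_i$ gives $\|\mathbf r-\frac{\bar L_i}2\mathbf d\|\le\frac{\bar L_i}2\|\mathbf d\|$, that is, $\|\mathbf r\|^2\le\bar L_i\langle\mathbf r,\mathbf d\rangle$. Since $\mathbf h_i=\mathbf d-\mathbf u(i)$, (2.7) yields
$$\langle\nabla_if(\mathbf x_k^i),\mathbf h_i\rangle\le\langle\mathbf r,\mathbf u(i)-\mathbf d\rangle\le\langle\mathbf r,\mathbf u(i)\rangle-\frac{\|\mathbf r\|^2}{\bar L_i}\le\frac{\bar L_i}4\|\mathbf u(i)\|^2.$$
By (5.1), inequality (3.2) holds with constant $\bar L_{\max}/2+(p-1)L$, which proves (5.3). ∎

*Remark* 5.1. The bound (5.3) does not involve $\bar L_{\min}$. Consider the exact stepsize rule $\bar L_i=L_i$. One may always take $L\le\sum_iL_i$ (see [12]), and the numerator in (5.3) is then at most $2p^2\bar L_{\max}R^2$. The corresponding numerator in [2, Corollary 3.7] is $4(1+p^3\kappa^2)\bar L_{\max}R^2$, where $\kappa=\bar L_{\max}/\bar L_{\min}$. This agrees with the observation in [6] that the factors $p^3$ and $\kappa^2$ are conservative.

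## 6. Concluding remarks

We obtained the unconstrained and the constrained sublinear rates of Beck and Tetruashvili from one inequality per block, summed along a path from an arbitrary feasible point to the next iterate. The same path handles strongly convex functions and exact block minimization. As in [2], the sublinear bounds are stated in terms of the radius $R$ of the initial level set. We do not claim that their dependence on $p$ is optimal. For quadratic objectives, for instance, the factor $p$ in (3.7) can be replaced by a squared logarithm, up to an absolute constant [16].
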